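\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\X}{\mathbf{X}}
\newcommand{\lawX}{\mathcal{L}(\mathbf{X})}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gp}{\mathcal{G}'}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PA}[2][]{\mathbf{PA}^{#1}_{#2}}
\newcommand{\CH}[2][]{\mathbf{CH}^{#1}_{#2}}
\newcommand{\AN}[2][]{\mathbf{AN}^{#1}_{#2}}
\newcommand{\ND}[2][]{\mathbf{ND}^{#1}_{#2}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\indep}{\mathrel{\perp\mkern-11mu\perp}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A sharp identifiability threshold for Gaussian structural equation models with unequal error variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
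\maketitle

\begin{abstract}
The directed acyclic graph of a linear Gaussian structural equation model is determined by the joint distribution when the error variances are equal. Suppose instead that the variances differ by a factor of at most $\kappa$ and that the nonzero coefficients have modulus at least $b$. Existing criteria then guarantee identifiability for $\kappa<1+b^2$. In this work, we prove that the exact condition is $\kappa(1-b^2)<1$. In particular, for $b\ge 1$ no assumption on the error variances is needed. The result follows from a more general inequality that compares each node with its ancestors. It requires neither faithfulness nor knowledge of $b$ and $\kappa$, and it extends to nonlinear and non-Gaussian models. At and beyond the threshold, identifiability fails for every graph with at least one edge. We give a high-dimensional estimator and a cubic-time population algorithm, both valid up to the threshold.
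\end{abstract}

\section{Introduction}
\subsection{Structural equation models and error variances}
Let $\X=(X_1,\ldots,X_p)$ be a random vector with law $\lawX$, and let $\G$ be a directed acyclic graph on $\{1,\ldots,p\}$ in which node $j$ has parent set $\PA{j}$. A linear Gaussian structural equation model with graph $\G$ is a system
\begin{equation}\label{eq:sem}
X_j=\sum_{k\in\PA{j}}\beta_{jk}X_k+N_j\quad(j=1,\ldots,p),
\end{equation}
with independent errors $N_j\sim\mathcal N(0,\sigma_j^2)$, $\sigma_j^2>0$, and with $\beta_{jk}\neq0$ on every edge $k\to j$. We put $\beta_{jk}=0$ for all other pairs. A class of models is identifiable if no two of its members generate the same law. Only the graph is at issue, because regressing each variable on its parents returns the parameters.

For $b>0$ and $\kappa\ge1$, let $\M(b,\kappa)$ be the class of all models~\eqref{eq:sem}, on any graph, such that
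\begin{equation}\label{eq:class}
|\beta_{jk}|\ge b\ \text{ on every edge},\qquad \max_j\sigma_j^2\le\kappa\min_j\sigma_j^2 .
\end{equation}

\subsection{Identifiability without equal variances}\label{sec:earlier}
A nondegenerate centred Gaussian law can be written in the form~\eqref{eq:sem} under every ordering of the variables, so identifiability needs a restriction. One may give up Gaussianity \citep{Shimizu2006} or linearity \citep{Peters2011,Peters2014b}. Keeping both, \citet{Peters2014} proved that the models with equal error variances form an identifiable class, and \citet{Loh2014} extended this to non-Gaussian errors. Thus $\M(b,1)$ is identifiable for every $b>0$. \citet[Section~5.3]{Peters2014} examined departures from equal variances by simulation. We ask exactly how large the departure may be.

Later work allows unequal variances by assuming that one of two rules sorts the variables correctly; see \citet{Ni2026} for a review. (i) The top-down rule repeatedly selects the variable with the smallest variance given those already selected \citep{Chen2019,ParkKim2020,Park2020}. It has a nonparametric version \citep{Gao2020}. (ii) The bottom-up rule repeatedly removes the variable with the smallest diagonal entry in the precision matrix \citep{Ghoshal2018,Chen2019,Park2020}. Both rules are correct throughout $\M(b,\kappa)$ if $\kappa<1+b^2$, and neither is if $\kappa>1+b^2$; see Section~\ref{sec:existing}.

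We show that this barrier can be passed: (iii) the class $\M(b,\kappa)$ is identifiable if and only if
\[
\kappa(1-b^2)<1 .
\]
The two bounds are close for small $b$, but their ratio diverges as $b$ increases to one. For $b=0.9$ the permitted variance ratio rises from $1.81$ to $5.26$, and for $b\ge1$ it is unlimited. Sufficiency in (iii) is a special case of Theorem~\ref{thm:main}, whose hypothesis involves no constants and holds for every model with equal error variances.

The closest earlier result concerns two variables. For a single edge $1\to2$, \citet{ParkKim2020} observed that $\sigma_2^2/\sigma_1^2>1-\beta_{21}^2$ gives $\var(X_2)>\var(X_1)$ and so fixes the direction. Their extension to more variables is the condition in (i). When describing a simulation, in Section~4.2 of the arXiv version, they also state that coefficients of modulus at least one ensure that condition for all error variances. Section~\ref{sec:large} gives a counterexample: paths may cancel, and a sink may then have the smallest variance. Our result says that the bivariate constant nevertheless remains valid in every dimension, whatever cancellations occur.

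\subsection{Causal interpretation}
If~\eqref{eq:sem} describes the causal mechanism, then the causal graph can be recovered from observational data whenever the direct effects are strong enough for the spread of the error variances. Unlike equality of the variances, this assumption survives small changes of all parameters. Like equality of the variances, it depends on the units of measurement, and is meant for variables that share a scale. The theorems below are statements about distributions and do not rely on a causal reading.

\section{Identifiability for models with unequal error variances}\label{sec:main}
We write $\CH{j}$, $\AN{j}$ and $\ND{j}$ for the children, ancestors and non-descendants of $j$. None of these sets contains $j$, and a superscript indicates the graph when necessary. A sink is a node without children, a causal order is an ordering in which parents precede their children, and a set is ancestral if it contains the parents of all its members. Let $x_+=\max(x,0)$. For a node $j$ with at least one parent, define
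\[
t_j=\max_{a\in\AN{j}}\sigma_a^2 .
\]
Our condition is
\begin{equation}\label{eq:cond}
\sigma_j^2>(1-\beta_{jk}^2)\,t_j\quad\text{for every edge }k\to j .
\end{equation}

\begin{theorem}\label{thm:main}
The class of all models~\eqref{eq:sem} that satisfy~\eqref{eq:cond} is identifiable. Within this class, $\lawX$ determines the graph, the coefficients and the error variances.
\end{theorem}

Condition~\eqref{eq:cond} holds if the error variances are equal, or merely nondecreasing along the edges. It places no restriction on an edge with $|\beta_{jk}|\ge1$.

The next theorem shows that the condition is sharp in two senses. For a set $\mathcal R\subseteq(\R\setminus\{0\})\times(0,\infty)$, say that a model obeys $\mathcal R$ if $(\beta_{jk},\sigma_j^2/t_j)\in\mathcal R$ for every edge $k\to j$. Under equal error variances these points $(x,y)$ lie on the line $y=1$.

\begin{theorem}\label{thm:sharp}
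Let $p\ge2$.

(i) The class $\M(b,\kappa)$ is identifiable if and only if $\kappa(1-b^2)<1$. If $\kappa(1-b^2)\ge1$, then every directed acyclic graph with at least one edge carries a model in $\M(b,\kappa)$ whose law is also generated by a model in $\M(b,\kappa)$ with a different graph. If $\kappa(1-b^2)>1$, this happens on a nonempty open set of parameters.

(ii) Suppose that every point of $\mathcal R$ can be joined to the line $y=1$ by a continuous path in $\mathcal R$. Then the models obeying $\mathcal R$ form an identifiable class if and only if $y>1-x^2$ for all $(x,y)\in\mathcal R$.
\end{theorem}

\begin{remark}\label{rem:idea}
The proof of Theorem~\ref{thm:main} starts as in \citet{Peters2011} and \citet{Peters2014}. If two graphs $\G$ and $\Gp$ fit the same law, a sink $L$ of $\G$ that is not a sink of $\Gp$ lies on an edge that is reversed between them. The remaining two steps are new. Using~\eqref{eq:cond} on this edge in both models, we show that the error variance of $L$ in $\Gp$ exceeds the error variances in $\G$ of all its $\G$-ancestors. We then choose $L$ to descend from the non-sink with the largest error variance in either model, which makes this impossible.
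\end{remark}

\begin{remark}\label{rem:faith}
Faithfulness is not assumed. If the Markov equivalence class is known, then~\eqref{eq:cond} is needed only on the edges whose direction varies within the class, since the proof uses it only on reversed edges. Gaussianity is not needed either: a linear model with uncorrelated errors has the same covariance matrix as the Gaussian model with the same parameters.
\end{remark}

Theorem~\ref{thm:main} is an instance of a result that assumes neither linearity nor additive noise. Let $\X$ be any random vector with finite second moments, and put
\[
v(j\mid S)=E\{\var(X_j\mid X_S)\}.
\]
The law is Markov with respect to $\G$ if each variable is independent of its non-descendants given its parents. For such a graph, set $\sigma_j^2=v(j\mid\PA{j})$ and define $t_j$ as before. Call a set $S$ admissible for the edge $k\to j$ if $\PA{j}\setminus\{k\}\subseteq S\subseteq\ND{j}\setminus\{k\}$.

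\begin{theorem}\label{thm:general}
There is at most one directed acyclic graph with respect to which $\lawX$ is Markov and in which, for every edge $k\to j$ and every admissible $S$,
\begin{enumerate}
\item[(a)] $X_j$ and $X_k$ are not independent given $X_S$, and
\item[(b)] $v(j\mid S)>\min\{v(k\mid S),\,t_j\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:slope}
Suppose that no component of $\X$ is almost surely a function of the others. There is at most one directed acyclic graph with respect to which $\lawX$ is Markov and which has the following property. The regression functions $E(X_j\mid X_{\PA{j}}=x)$ have versions $f_j$ such that, for every edge $k\to j$ and some $b_{jk}>0$,
\[
\sigma_j^2>(1-b_{jk}^2)\,t_j,\qquad |f_j(x)-f_j(x')|\ge b_{jk}|x_k-x_k'|
\]
whenever $x$ and $x'$ differ only in coordinate $k$.
\end{corollary}

\begin{remark}
Linear Gaussian models are a special case of Corollary~\ref{cor:slope}. Hence $\kappa(1-b^2)<1$ is also the exact threshold for all such graphical models with slopes at least $b$ and residual variances within a factor $\kappa$. The only property of $v(j\mid S)$ used for Theorem~\ref{thm:general} is that it does not increase when $S$ grows. One may therefore replace it by conditional entropy, which \citet{GaoAragam2021} used for top-down sorting.
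\end{remark}

\section{Minimum score estimator}\label{sec:est}
Let $\X^{(1)},\ldots,\X^{(n)}$ be an independent sample from a model in $\M(b,\kappa)$ in which every node has at most $d$ parents, where $1\le d<p$. We measure the distance to the threshold by
\[
\Delta=\kappa^{-1}-(1-b^2)_+
\]
and assume $\Delta>0$. For the least squares regression of $X_j$ on $X_P$ without intercept, let $\hat c_k$, $k\in P$, be the coefficients and $\hat v(j\mid P)$ the mean squared residual.

The estimator has a tuning parameter $\lambda>0$ and removes one node at a time from a set $A$, starting with $A=\{1,\ldots,p\}$. A pair $(j,P)$ with $j\in A$, $P\subseteq A\setminus\{j\}$ and $|P|\le d$ is accepted if
\begin{equation}\label{eq:accept}
\hat v(j\mid P\cup Q)\ge(1-\lambda^2)\,\hat v(j\mid P)\quad\text{for all }Q\subseteq A\setminus\{j\}\text{ with }|Q|\le d+1 .
\end{equation}
Testing a neighbourhood against all small enlargements is an idea of \citet{Misra2020}, used for directed graphs by \citet{Daskalakis2025}. The score of an accepted pair is
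\begin{equation}\label{eq:score}
\hat s(j,P)=\max_{k\in P}\frac{(1-\bar c_k^2)_+}{\hat v(j\mid P)},\qquad
\bar c_k=|\hat c_k|+\lambda\left\{\frac{\hat v(j\mid P)}{\hat v(k\mid P\setminus\{k\})}\right\}^{1/2},
\end{equation}
with $\hat s(j,\emptyset)=0$. We select an accepted pair of minimum score, set $\hat\beta_{jk}=\hat c_k$ for $k\in P$ and $\hat\beta_{jk}=0$ otherwise, and remove $j$ from $A$. The estimated order is the reverse of the order of removal. The procedure fails if no pair is accepted or a quantity is undefined. For fixed $d$ its cost is polynomial in $p$.

\begin{theorem}\label{thm:sample}
(i) Let $0<\lambda\le\Delta/20$, $0<\alpha<1$ and
\begin{equation}\label{eq:n}
n\ge1000\,\lambda^{-2}\{d\log(ep/d)+\log(1/\alpha)\}.
\end{equation}
With probability at least $1-\alpha$, the estimated order is a causal order and $\max_{j,k}|\hat\beta_{jk}-\beta_{jk}|\le2\lambda\tau^{1/2}$. Here $\tau=(\max_j\sigma_j^2)\max_k(\Sigma^{-1})_{kk}$ and $\Sigma$ is the covariance matrix of $\X$.

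(ii) Let $b\le1$. Any procedure that returns a causal order with probability at least $1/2$, for every model in $\M(b,\kappa)$ with at most one parent per node, needs $n\ge\kappa^{-1}\Delta^{-2}\log(\lfloor p/2\rfloor/4)$.
\end{theorem}

For bounded $d$ and $\kappa$, the rate $\Delta^{-2}\log p$ for finding a causal order is thus optimal, and it does not involve the condition number of $\Sigma$. To recover the graph, take $\lambda=\min\{\Delta/20,b/(5\tau^{1/2})\}$ and keep the edges with $|\hat\beta_{jk}|>b/2$. A sample size of order $(\Delta^{-2}+\tau b^{-2})d\log(ep/d)$ then suffices. For $\kappa=1$ and $b\le1$ we have $\Delta=b^2$, and this is the upper bound of \citet{Daskalakis2025} for equal variances.

The guarantee also tolerates some confounding. Suppose that the errors are correlated, with a correlation matrix within $\Delta/40$ of the identity in spectral norm. The population covariance matrix then satisfies inequality~\eqref{eq:event} in the Appendix, with $\lambda=\Delta/20$, relative to the model with the same parameters and independent errors. The proof of (i) uses nothing else about the data, so the estimator applied to this matrix still returns a causal order.

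\section{Greedy elimination algorithm}\label{sec:alg}
When $\Sigma$ is known, the score simplifies and no search over parent sets is needed. Start with $A=\{1,\ldots,p\}$ and $K=\Sigma^{-1}$, and repeat the following steps until $A$ is empty.
\begin{enumerate}
\item Choose $j\in A$ to minimize
\[
s_j=K_{jj}-\frac{\min\{K_{jk}^2:k\in A,\ K_{jk}\neq0\}}{K_{jj}},
\]
where $k=j$ is allowed in the minimum.
\item Report $\sigma_j^2=1/K_{jj}$ and $\beta_{jk}=-K_{jk}/K_{jj}$ for $k\in A\setminus\{j\}$, all other $\beta_{jk}$ being zero.
\item Remove $j$ from $A$, and replace $K_{kl}$ by $K_{kl}-K_{kj}K_{jl}/K_{jj}$ for $k,l\in A$.
\end{enumerate}
Steps 2 and 3 are those of \citet{Ghoshal2018}, who minimize $K_{jj}$ in Step 1. The correction by the smallest nonzero entry of the row is what carries the method past $\kappa=1+b^2$.

\begin{theorem}\label{thm:alg}
For every model~\eqref{eq:sem} satisfying~\eqref{eq:cond}, the algorithm returns the true coefficients and error variances, using $O(p^3)$ arithmetic operations and comparisons.
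\end{theorem}

\section{Examples}
\subsection{Existing criteria}\label{sec:existing}
Scale the error variances of a model in $\M(b,\kappa)$ to lie in $[1,\kappa]$. Given an ancestral set, a node outside it has conditional variance at most $\kappa$ if the set contains all its parents, and at least $1+b^2$ otherwise. In the precision matrix of an ancestral set, a sink has diagonal entry at most $1$, and every other node has entry at least $(1+b^2)/\kappa$. Both rules of Section~\ref{sec:earlier} are therefore correct when $\kappa<1+b^2$.

Now let $\kappa>1+b^2$ and $c=\max(1,b)$. Consider the following variant of the unfaithful example of \citet{Peters2014}:
\[
X_1=N_1,\quad X_2=cX_1+N_2,\quad X_3=bX_2-bcX_1+N_3,
\]
with error variances $(\kappa,1,1)$. Then $\var(X_3)=1+b^2<\var(X_1)<\var(X_2)$, so the top-down rule begins with the sink. For the chain $1\to2\to3$ with both coefficients $b$ and error variances $(\kappa,\kappa,1)$, we have $K_{11}=(1+b^2)/\kappa<1=K_{33}$, so the bottom-up rule does not begin with the sink. The disjoint union of these two models lies in $\M(b,\kappa)$ and defeats both rules.

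\subsection{Large coefficients}\label{sec:large}
Take $X_1=N_1$, $X_2=2X_1+N_2$ and $X_3=X_2-3X_1/2+N_3$, with error variances $(8,1,1)$. All coefficients have modulus at least one, so Theorem~\ref{thm:main} applies. Here
\[
\Sigma=\begin{pmatrix}8&16&4\\16&33&9\\4&9&4\end{pmatrix},\qquad
\Sigma^{-1}=\begin{pmatrix}51/8&-7/2&3/2\\-7/2&2&-1\\3/2&-1&1\end{pmatrix}.
\]
The law is faithful, since neither matrix has a zero entry. The scores are $s_1=51/8-6/17$, $s_2=3/2$ and $s_3=0$, and the algorithm finds the sink.

The top-down rule gives the order $(3,1,2)$ instead. Its residual variances are $4$, $4$ and $1/2$, whose sum is less than the sum $10$ of the true error variances. The penalized likelihood estimator based on equal variances is therefore inconsistent here. The example also shows that no identifiable class contains both the models of Theorem~\ref{thm:main} and all models that the top-down rule sorts correctly. These two classes are not nested, which is why we compare criteria through $\M(b,\kappa)$.

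\subsection{Parents in place of ancestors}
One cannot replace $t_j$ in~\eqref{eq:cond} by the largest error variance among the parents of $j$. The chain $X_1=N_1$, $X_2=X_1+N_2$, $X_3=2X_2/3+N_3$ with error variances $(6,3,2)$ satisfies the weakened condition, because $3>0$ and $2>5/3$. Its covariance matrix
\[
\begin{pmatrix}6&6&4\\6&9&6\\4&6&6\end{pmatrix}
\]
is unchanged when $X_1$ and $X_3$ are exchanged. The reversed chain thus generates the same law and satisfies the same condition.

\appendix
\section*{Appendix}
\subsection*{Some lemmata}
The first two lemmata concern any random vector with finite second moments. The third is needed only for Theorem~\ref{thm:sample}.

\begin{lemma}\label{lem:basic}
(i) If $S\subseteq S'$, then $v(j\mid S)=v(j\mid S')+E[\var\{E(X_j\mid X_{S'})\mid X_S\}]\ge v(j\mid S')$.

(ii) Let $\lawX$ be Markov with respect to $\G$, and let $\PA{j}\subseteq S\subseteq\ND{j}$. Then $E(X_j\mid X_S)=E(X_j\mid X_{\PA{j}})$, $v(j\mid S)=\sigma_j^2$, and $X_j\indep X_i\mid X_S$ for every $i\in\ND{j}\setminus S$.
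\end{lemma}
\begin{proof}
Part (i) is the law of total variance. In (ii), the conditional laws of $X_j$ given $X_S$ and given $X_{S\cup\{i\}}$ both equal its conditional law given $X_{\PA{j}}$.
\end{proof}

The next lemma is a version of the graphical argument in \citet{Peters2011,Peters2014b} and \citet{Peters2014}. We prove it in the form that we need.

\begin{lemma}\label{lem:reverse}
Let $\lawX$ be Markov with respect to $\G$ and $\Gp$, and let both graphs satisfy condition (a) of Theorem~\ref{thm:general}. Let $L$ be a sink of $\G$.

(i) If $L$ is a sink of $\Gp$, then $\PA[\G]{L}=\PA[\Gp]{L}$.

(ii) Otherwise there are a node $Y$, with $Y\to L$ in $\G$ and $L\to Y$ in $\Gp$, and a set $S\supseteq\PA[\Gp]{L}$ that is admissible for both edges.
\end{lemma}
\begin{proof}
(i) Suppose that $k\in\PA[\G]{L}\setminus\PA[\Gp]{L}$, and let $S$ consist of all nodes other than $L$ and $k$. This set is admissible for $k\to L$ in $\G$. Lemma~\ref{lem:basic}(ii) for $\Gp$ gives $X_L\indep X_k\mid X_S$, which contradicts (a). The other inclusion is symmetric.

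(ii) Fix a causal order of $\Gp$, and let $Y$ be the last element of $\PA[\G]{L}\cup\CH[\Gp]{L}$ in this order. As $L$ has a child in $\Gp$, the node $Y$ comes after $L$. Let $S$ consist of all predecessors of $Y$ except $L$. Then $\PA[\Gp]{L}\subseteq S$, and
\[
\PA[\G]{L}\setminus\{Y\}\subseteq S\subseteq\ND[\G]{L}\setminus\{Y\},\qquad
\PA[\Gp]{Y}\setminus\{L\}\subseteq S\subseteq\ND[\Gp]{Y}\setminus\{L\}.
\]
Moreover, $Y\in\ND[\G]{L}$ and $L\in\ND[\Gp]{Y}$. By the choice of $Y$, at least one of the edges $Y\to L$ in $\G$ and $L\to Y$ in $\Gp$ is present. Condition (a) for that edge says that $X_L$ and $X_Y$ are dependent given $X_S$. If the other edge were absent, Lemma~\ref{lem:basic}(ii) for its graph would make them independent given $X_S$. Hence both edges are present.
\end{proof}

\begin{lemma}\label{lem:conc}
In the setting of Theorem~\ref{thm:sample}(i), let $\hat\Sigma=n^{-1}\sum_i\X^{(i)}\X^{(i)T}$ and $\eta=\lambda/2$. With probability at least $1-\alpha$,
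\begin{equation}\label{eq:event}
|u^T(\hat\Sigma-\Sigma)u|\le\eta\,u^T\Sigma u\quad\text{for all $u$ with at most $2d+2$ nonzero entries.}
\end{equation}
\end{lemma}
\begin{proof}
With probability at least $1-2\exp(-z^2/2)$, all singular values of an $n\times m$ matrix of independent standard normal variables lie within $m^{1/2}+z$ of $n^{1/2}$ \citep[Corollary~5.35]{Vershynin2012}. Put $m=\min(p,2d+2)$ and $z^2=2\log\{2\binom pm/\alpha\}$. Apply the bound to the whitened data of each set of $m$ variables, and take a union bound. Since $d\le m\le4d$ and $\binom pm\le(ep/m)^m$, inequality~\eqref{eq:n} gives
\[
(m^{1/2}+z)^2\le2m+2z^2\le27\{d\log(ep/d)+\log(1/\alpha)\}\le n(\eta/3)^2 .
\]
All eigenvalues of the whitened sample covariance matrices therefore lie between $(1-\eta/3)^2\ge1-\eta$ and $(1+\eta/3)^2\le1+\eta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:general}}
Let $\G$ and $\Gp$ both have the stated properties, and mark the quantities of $\Gp$ with primes. We first show that the graphs have a common sink. This is clear if one of them has no edges.

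Otherwise, let $T$ be the largest $\sigma_a^2$ over the non-sinks $a$ of $\G$, and define $T'$ in the same way for $\Gp$. By symmetry we may assume $T\ge T'$. Choose a non-sink of $\G$ that attains $T$, and a sink $L$ of $\G$ that descends from it. Then $t_L=T$.

Suppose that $L$ is not a sink of $\Gp$, and take $Y$ and $S$ from Lemma~\ref{lem:reverse}(ii). Since $S\supseteq\PA[\Gp]{L}$ and $L$ is a parent of $Y$ in $\Gp$, Lemma~\ref{lem:basic}(i) gives
\begin{equation}\label{eq:chain}
v(L\mid S)\le(\sigma_L')^2\le t_Y'\le T'\le T=t_L .
\end{equation}
Condition (b) for $L\to Y$ in $\Gp$ now reads
\[
v(Y\mid S)>\min\{v(L\mid S),t_Y'\}=v(L\mid S).
\]
Together with~\eqref{eq:chain}, this shows that $v(L\mid S)\le\min\{v(Y\mid S),t_L\}$, contradicting (b) for $Y\to L$ in $\G$. Thus $L$ is a common sink.

By Lemma~\ref{lem:reverse}(i), a common sink has the same parents in both graphs. Delete it. The law of the remaining variables is Markov with respect to both subgraphs. The remaining nodes keep their values of $\sigma_j^2$ and $t_j$, and every admissible set in a subgraph was admissible before. Hence (a) and (b) still hold, and induction on $p$ gives $\G=\Gp$. \qed

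\subsection*{Proofs of Corollary~\ref{cor:slope} and Theorem~\ref{thm:main}}
We verify (a) and (b) for a graph as in Corollary~\ref{cor:slope}. Let $S$ be admissible for $k\to j$. Given $X_S$, all arguments of $f_j$ other than $X_k$ are fixed. A variance is half the expected squared difference of two independent copies, so $\var\{f_j(X_{\PA{j}})\mid X_S\}\ge b_{jk}^2\var(X_k\mid X_S)$. Lemma~\ref{lem:basic}, with $S'=S\cup\{k\}$, yields
\[
v(j\mid S)\ge\sigma_j^2+b_{jk}^2\,v(k\mid S).
\]
As $X_k$ is not a function of the other variables, $v(k\mid S)>0$. Thus $v(j\mid S)>\sigma_j^2=v(j\mid S\cup\{k\})$, which proves (a).

Put $m=\min\{v(k\mid S),t_j\}$. If $b_{jk}<1$, then $\sigma_j^2>(1-b_{jk}^2)t_j\ge(1-b_{jk}^2)m$. If $b_{jk}\ge1$, then $\sigma_j^2>0\ge(1-b_{jk}^2)m$. In both cases $v(j\mid S)\ge\sigma_j^2+b_{jk}^2m>m$, which is (b). The corollary follows from Theorem~\ref{thm:general}.

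A model~\eqref{eq:sem} is Markov with respect to its graph and has a positive definite covariance matrix. Its regression functions are $f_j(x)=\sum_k\beta_{jk}x_k$, and $v(j\mid\PA{j})$ is the variance of $N_j$. Under~\eqref{eq:cond}, the corollary applies with $b_{jk}=|\beta_{jk}|$. So $\lawX$ determines the graph, and regression on the parents determines the parameters. \qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}
(i) If $\kappa(1-b^2)<1$, every model in $\M(b,\kappa)$ satisfies $(1-\beta_{jk}^2)t_j\le(1-b^2)_+\kappa\sigma_j^2<\sigma_j^2$ on every edge, and Theorem~\ref{thm:main} applies.

Let $\kappa(1-b^2)\ge1$, and let $\G$ have an edge. Let $j$ be the first node in a causal order that has a parent, and choose $k\in\PA{j}$. No parent of $j$ has parents of its own; in particular $X_k=N_k$. For any model on $\G$, define
\[
Z=\sum_{l\in\PA{j}\setminus\{k\}}\beta_{jl}X_l,\quad N_j'=\beta_{jk}N_k+N_j,\quad
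\gamma=\frac{\beta_{jk}\sigma_k^2}{\var(N_j')},\quad N_k'=N_k-\gamma N_j' .
\]
The variables $N_j'$, $N_k'$ and $N_i$, $i\notin\{j,k\}$, are jointly Gaussian and uncorrelated, hence independent. Moreover,
\[
X_j=Z+N_j',\qquad X_k=\gamma X_j-\gamma Z+N_k' .
\]
Keeping all other equations, we obtain a second model for $\lawX$, which has the edge $j\to k$. Its graph is acyclic: list $\PA{j}\setminus\{k\}$, then $j$, then $k$, and then the other nodes in their original order.

Choose $c\in[b,1)$ with $\kappa(1-c^2)\ge1$. Set $\beta_{jk}=c$ and $\sigma_j^2=1-c^2$, and set all other edge coefficients and error variances equal to $1$. Then $\var(N_j')=1$, $\gamma=c$ and $\var(N_k')=1-c^2$. In both models all edge coefficients have modulus $c$ or $1$, and all error variances are $1-c^2$ or $1$. So both belong to $\M(b,\kappa)$.

If $\kappa(1-b^2)>1$, we can take $c>b$ with $\kappa(1-c^2)>1$. The inequalities in~\eqref{eq:class} are then strict for both models. They persist in a neighbourhood, because the parameters of the second model depend continuously on those of the first.

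(ii) Sufficiency is Theorem~\ref{thm:main}. Conversely, suppose that $\mathcal R$ contains a point with $y\le1-x^2$. A path in $\mathcal R$ from this point to the line $y=1$ ends at a point with $y>1-x^2$. It therefore contains a point with $y=1-x^2$, and there $0<|x|<1$. Let $\X$ be centred Gaussian with unit variances, correlation $x$ between $X_1$ and $X_2$, and no other correlations. This law is generated by a model with the single edge $1\to2$ and by a model with the single edge $2\to1$. Both obey $\mathcal R$. \qed

\subsection*{Proof of Theorem~\ref{thm:sample}}
(i) A common rescaling of the variables changes neither the output nor $\tau$. We may thus assume $\max_j\sigma_j^2=1$, so that $1/\kappa\le\sigma_j^2\le1$ for all $j$. The definition of $\Delta$ gives
\begin{equation}\label{eq:delta}
\Delta\le1/\kappa,\qquad\Delta\le b^2,\qquad1+\Delta\le1/\kappa+b^2 .
\end{equation}
In particular $\lambda\le\kappa\lambda\le1/20$.

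We work on the event~\eqref{eq:event}, and the rest of the argument is deterministic. Identify a linear combination of the variables with its coefficient vector. Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$ be the inner products given by $\Sigma$ and $\hat\Sigma$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. Write $H_P$ for the span of the $X_k$, $k\in P$. By polarization,
\begin{equation}\label{eq:polar}
|\langle U,W\rangle_n-\langle U,W\rangle|\le\eta\|U\|\|W\|
\end{equation}
whenever $U$ and $W$ together involve at most $2d+2$ variables.

Suppose that the current set $A$ is ancestral, as it is at the start. Sinks and children will refer to the subgraph on $A$. We show that the selected node is a sink and that its coefficients satisfy the stated bound. Removing a sink leaves an ancestral set, so (i) then follows by induction.

\emph{Step 1: sinks have small scores.}
Let $j$ be a sink, let $P=\PA{j}$, and let $Q$ be as in~\eqref{eq:accept}. Put $\theta=\eta/(1-\eta)$, so that $\theta^2\le\theta^2/(1-\theta^2)\le\lambda^2$. For $U\in H_{P\cup Q}$ we have $\langle N_j,U\rangle=0$, and hence $|\langle N_j,U\rangle_n|\le\theta\|N_j\|_n\|U\|_n$. The empirical projection of $N_j$ on $H_{P\cup Q}$ thus has norm at most $\theta\|N_j\|_n$, and
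\[
(1-\theta^2)\|N_j\|_n^2\le\hat v(j\mid P\cup Q)\le\hat v(j\mid P)\le\|N_j\|_n^2 .
\]
So $(j,P)$ is accepted. The empirical projection of $N_j$ on $H_P$ is $D=\sum_{k\in P}(\hat c_k-\beta_{jk})X_k$. For $k\in P$,
\[
(\hat c_k-\beta_{jk})^2\,\hat v(k\mid P\setminus\{k\})\le\|D\|_n^2\le\theta^2\|N_j\|_n^2\le\lambda^2\hat v(j\mid P),
\]
and therefore $\bar c_k\ge|\beta_{jk}|\ge b$. Also $\hat v(j\mid P)\ge(1-\theta^2)(1-\eta)/\kappa\ge(1-\lambda)/\kappa$. Since $\kappa(1-b^2)_+=1-\kappa\Delta$, we obtain
\begin{equation}\label{eq:sink}
\hat s(j,P)\le\frac{1-\kappa\Delta}{1-\lambda}\le1-\kappa\Delta+2\lambda\le1-18\kappa\lambda .
\end{equation}

\emph{Step 2: residuals of accepted pairs.}
Let $(L,P)$ be any accepted pair. Put $R=X_L-\sum_{k\in P}\hat c_kX_k$ and $r=\|R\|^2$. For $Q$ as in~\eqref{eq:accept}, the empirical projection of $R$ on $H_{P\cup Q}$ has norm at most $\lambda\|R\|_n$. By~\eqref{eq:polar},
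\begin{equation}\label{eq:orth}
|\langle R,U\rangle|\le\{\lambda(1+\eta)+\eta\}\|R\|\|U\|\le1.6\lambda\|R\|\|U\|\quad(U\in H_{P\cup Q}).
\end{equation}
For $i\in A$, let $a_i$ be the coefficient of $X_L$ in $N_i$. Thus $a_L=1$, and $a_i=-\beta_{iL}$ for $i\ne L$. Then $N_i=a_iR+U$ with $U\in H_{P\cup Q}$, where $Q=(\PA{i}\cup\{i\})\setminus\{L\}$. The norm $\sigma_i$ of $N_i$ is at least the distance from $U$ to the line spanned by $R$. By~\eqref{eq:orth}, this distance is at least $\{1-(1.6\lambda)^2\}^{1/2}\|U\|\ge0.8\|U\|$. Writing $\rho_i=\langle R,N_i\rangle/(r^{1/2}\sigma_i)$ and using~\eqref{eq:orth} again, we find
\begin{equation}\label{eq:rho}
|\rho_i-a_ir^{1/2}/\sigma_i|\le2\lambda,\qquad\text{and hence}\qquad a_i^2r/\sigma_i^2\le\rho_i^2+5\lambda .
\end{equation}

\emph{Step 3: non-sinks have large scores.}
Suppose that the node $L$ of Step 2 has a child $C\in A$. Let $Y$ be the last element of $P\cup\{L\}$ in a causal order. If $Y=L$, then $\rho_C=0$ and $r\ge\sigma_L^2\ge1/\kappa$. In that case~\eqref{eq:rho} gives $b\kappa^{-1/2}\le2\lambda<\Delta$, whereas $\Delta^2\le b^2/\kappa$ by~\eqref{eq:delta}. Hence $Y\in P$.

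All other variables in $R$ precede $Y$, so $\langle R,N_Y\rangle=-\hat c_Y\sigma_Y^2$ and $\hat v(Y\mid P\setminus\{Y\})\ge(1-\eta)\sigma_Y^2$. Also $\hat v(L\mid P)\le(1+\eta)r$. It follows that $\bar c_Y\le(|\rho_Y|+2\lambda)r^{1/2}/\sigma_Y$, and so
\begin{equation}\label{eq:h}
\frac{1-\bar c_Y^2}{r}\ge h-5\kappa\lambda,\qquad h=\frac1r-\frac{\rho_Y^2}{\sigma_Y^2}.
\end{equation}
Bessel's inequality gives $\rho_L^2+\rho_Y^2\le1$. Hence~\eqref{eq:rho} for $i=L$ implies
\begin{equation}\label{eq:r}
r\le r/\sigma_L^2\le1-\rho_Y^2+5\lambda .
\end{equation}
We claim that $h\ge1-10\kappa\lambda$, and consider three cases.

Case 1: $r\le1/(2\kappa)$. Then $h\ge2\kappa-\kappa\ge1$.

Case 2: $L\notin\PA{Y}$. Then $|\rho_Y|\le2\lambda$ by~\eqref{eq:rho}, and $1/r\ge1-5\lambda$ by~\eqref{eq:r}. Thus $h\ge1-5\lambda-4\kappa\lambda^2\ge1-10\kappa\lambda$.

Case 3: $r>1/(2\kappa)$ and $L\in\PA{Y}$. Now~\eqref{eq:rho} gives $b^2r/\sigma_Y^2\le\rho_Y^2+5\lambda$. Adding~\eqref{eq:r} and using~\eqref{eq:delta}, we get
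\[
(\sigma_Y^2+b^2)\,r/\sigma_Y^2\le1+10\lambda\le1+\Delta\le\sigma_Y^2+b^2 .
\]
So $r\le\sigma_Y^2$. By~\eqref{eq:r}, $h\ge(1-\rho_Y^2)/r\ge1-5\lambda/r\ge1-10\kappa\lambda$.

The claim and~\eqref{eq:h} give $(1-\bar c_Y^2)/r\ge1-15\kappa\lambda>0$. Therefore
\[
\hat s(L,P)\ge\frac{1-15\kappa\lambda}{1+\eta}\ge1-16\kappa\lambda .
\]
This exceeds the bound in~\eqref{eq:sink}, so the selected node is a sink.

\emph{Step 4: coefficients.}
For the selected pair $(L,P)$, write $R=N_L+D$ with $D=\sum_k(\beta_{Lk}-\hat\beta_{Lk})X_k\in H_{P\cup\PA{L}}$. As $L$ is a sink, $\langle N_L,D\rangle=0$. By~\eqref{eq:orth}, $\|D\|^2=\langle R,D\rangle\le1.6\lambda(1+\|D\|^2)^{1/2}\|D\|$, which gives $\|D\|\le2\lambda$. The Cauchy--Schwarz inequality yields $(\beta_{Lk}-\hat\beta_{Lk})^2\le(\Sigma^{-1})_{kk}\|D\|^2\le4\lambda^2\tau$.

\medskip
(ii) We use Fano's inequality, as \citet{Daskalakis2025} do for equal variances. The edge $1\to2$ with coefficient $b$ and error variances $(1,1/\kappa)$, and its mirror image $2\to1$, have the covariance matrices
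\[
\Sigma_0=\begin{pmatrix}1&b\\b&1+\Delta\end{pmatrix},\qquad
\Sigma_1=\begin{pmatrix}1+\Delta&b\\b&1\end{pmatrix}.
\]
Both have determinant $1/\kappa$, and $\mathrm{tr}(\Sigma_0^{-1}\Sigma_1)=2+\kappa\Delta^2$. The Kullback--Leibler divergence between the two laws is thus $\kappa\Delta^2/2$.

Let $q=\lfloor p/2\rfloor$; there is nothing to prove if $q\le4$. Form $q$ independent pairs of variables, leaving an isolated variable of variance one if $p$ is odd. In model $0$ all pairs have covariance $\Sigma_0$. In model $i\in\{1,\ldots,q\}$ only the $i$th pair is reversed. No order is causal for two of the models $1,\ldots,q$, so the procedure identifies a uniformly chosen index $i$ with probability at least $1/2$. The mutual information between this index and the sample is at most the average divergence from model $0$, which is $n\kappa\Delta^2/2$. Fano's inequality gives $n\kappa\Delta^2/2+\log2\ge(\log q)/2$, as required. \qed

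\subsection*{Proof of Theorem~\ref{thm:alg}}
Step 3 of the algorithm forms a Schur complement, so $K$ is always the inverse of the covariance matrix of $X_A$. Suppose that $A$ is ancestral, and let sinks and children refer to the subgraph on $A$. Then
\begin{equation}\label{eq:K}
K=\sum_{i\in A}w_iw_i^T/\sigma_i^2,
\end{equation}
where $w_i$ has entry $1$ in position $i$ and entries $-\beta_{ik}$ elsewhere. For a sink $j$ this gives $K_{jj}=1/\sigma_j^2$ and $K_{jk}=-\beta_{jk}/\sigma_j^2$ for $k\neq j$. Step 2 is therefore correct at a sink, and removing a sink leaves an ancestral set. It remains to show that Step 1 selects a sink.

This is clear if the subgraph has no edges. Otherwise let $T$ be the largest error variance of a non-sink, and let $j$ be a sink that descends from a non-sink attaining $T$. Then $t_j=T$, and by~\eqref{eq:cond},
\[
s_j=\max_{k\in\PA{j}}\frac{(1-\beta_{jk}^2)_+}{\sigma_j^2}<\frac1T .
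\]
Now let $L$ be any non-sink, and let $Y$ be its last child in a causal order. The nodes $L$ and $Y$ have no common child, so only the term $i=Y$ of~\eqref{eq:K} contributes to $K_{LY}$. Thus $K_{LY}=-\beta_{YL}/\sigma_Y^2\ne0$. Condition~\eqref{eq:cond} implies $\sigma_Y^2>(1-\beta_{YL}^2)\sigma_L^2$, and so
\[
K_{LL}\ge\frac1{\sigma_L^2}+\frac{\beta_{YL}^2}{\sigma_Y^2}>\frac1{\sigma_Y^2}.
\]
Consequently
\[
s_L\ge K_{LL}-\frac{K_{LY}^2}{K_{LL}}>K_{LL}-\frac{\beta_{YL}^2}{\sigma_Y^2}\ge\frac1{\sigma_L^2}\ge\frac1T>s_j ,
\]
and $L$ is not selected. The initial inversion takes $O(p^3)$ operations, and each of the $p$ rounds takes $O(p^2)$. \qed

\end{document}
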